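# Which Distributions Can Stochastic Gradient Descent Sample?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the invariant distributions that a Langevin process can have when its potential $U$ is fixed and its state-dependent noise is free. Their closure consists of the laws $p$ with $\mathbb E_p\langle\nabla U,\nabla\phi\rangle\ge0$ for every convex $\phi$. A strict form of this inequality characterizes the smooth densities attained exactly with uniformly nondegenerate noise. We then show that minibatch noise is no more restrictive. In dimension $d$, each such density is exactly the invariant law of the diffusion limit of stochastic gradient descent (SGD) on $d+1$ smooth losses averaging to $U$. This is the smallest number that permits nondegenerate noise. For approximation, two losses suffice in every dimension.

## 1. Introduction

With a constant step size, SGD settles into a distribution rather than at a point. Cheng, Yin, Bartlett and Jordan (2020) study this distribution through the chain

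$$w_{k+1}=w_k-\delta\nabla U(w_k)+\sqrt\delta\,\xi(w_k,\eta_k),\tag{1}$$

where $\xi(x,\cdot)$ is centered with covariance $M(x)^2$. They prove that (1) approximately samples the invariant distribution of

$$dx_t=-\nabla U(x_t)\,dt+M(x_t)\,dB_t.\tag{2}$$

They also give a one-dimensional example in which the noise erases the deeper of two minima of $U$.

We ask how far this effect can go. *Once the training loss $U$ is fixed, which invariant distributions remain possible, and how many training examples does it take to produce them?* The second part matters because SGD noise is built from finitely many gradient fields, so its covariance is constrained.

The answer is expressed through the functional

$$\Lambda_p(\phi):=\int\langle\nabla U,\nabla\phi\rangle\,dp .$$

Our contributions are as follows.

1. Theorem 1 characterizes the attainable smooth densities. Informally, *$p$ is invariant for some uniformly nondegenerate noise if and only if $\Lambda_p(\phi)\ge c\int\Delta\phi\,dp$ for some $c>0$ and all convex $\phi$.*

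2. Theorem 2, our main result, realizes these densities by SGD. Informally, *each is exactly the invariant law of the diffusion limit of SGD on $d+1$ smooth examples.* Reproducing a given covariance would in general take more than $d^2/2$ examples.

3. Theorem 3 covers all laws with a finite mean, and the discrete algorithm itself. Informally, *SGD on two examples can sample $p$ to arbitrary accuracy if and only if $\Lambda_p\ge0$ on convex functions, and no centered noise can do more.*

## 2. Related Work

Most analyses start from the noise and describe the resulting law. Chaudhari and Soatto (2018) observe that it need not be a Gibbs measure for $U$. Azizian et al. (2024) find its small-step asymptotics, and Ziyin et al. (2022) give examples concentrating at local maxima. Yaida (2019) derives stationarity identities, and the necessity of our inequalities is an observation of the same kind. Bleile et al. (2026) fit stationary diffusions to data by varying both coefficients.

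The inverse problem has an explicit solution in one dimension (Bibby et al., 2005). For $U=|x|^2/2$, it asks for a positive semidefinite Stein kernel, which Fathi (2019) constructed from moment maps. This is the closest earlier result that we know. It has no finite-sum constraint, and for that potential our non-strict inequalities only say that $p$ is centered. Kernels without a sign constraint are studied by Courtade et al. (2019).

Our duality step, Lemma 2, is a known form of Strassen's (1965) theorem; see Huesmann and Trevisan (2019) and Bołbotowski and Bouchitté (2024). Positivity on convex functions also appears as a solvability condition in toric geometry (Donaldson, 2002). What Theorem 1 adds is smoothness of the noise, with no condition on the tails beyond a second moment.

Theorem 2 borrows from isometric embedding. We use the corrugations of Nash (1954) and Kuiper (1955), Källén's (1978) absorption of errors into amplitudes, Günther's (1989) elliptic inversion, and divergence-free waves as in De Lellis and Székelyhidi (2013). Lewicka and Pakzad (2017) use corrugations for a related scalar equation and obtain $C^{1,\alpha}$ solutions. Our solutions are $C^\infty$ and use no extra dimension. The two-example construction is a form of layered homogenization (Bensoussan et al., 1978).

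## 3. Motivating Example

Take $U=\frac12(x_1^2+4x_2^2)$. Let $p$ be uniform on the vertices $z_1,z_2,z_3$ of an equilateral triangle centered at the origin. Rotating the triangle leaves the mean and covariance of $p$ unchanged, but it changes whether SGD can sample $p$.

If $z_1$ lies on the first axis, then $-\nabla U$ points into the triangle at each vertex. Thus $-\nabla U(z_j)=\sum_kq_{jk}(z_k-z_j)$ with $q_{jk}\ge0$. A stationary law of the jump process with rates $q_{jk}$ must be centered, so it is $p$. For convex $\phi$,

$$-3\Lambda_p(\phi)\le\sum_{j,k}q_{jk}\big(\phi(z_k)-\phi(z_j)\big)=0 .$$

By Theorem 3, SGD on this strongly convex loss can spend almost all of its time near three non-critical points.

Now let $z_1$ point along $(2,1)$. The angle between $z_1$ and $\nabla U(z_1)$ is $\arccos(4/5)>30^\circ$. Hence some linear function $\langle n,\cdot\rangle$ is maximized on the triangle only at $z_1$ and has $\langle n,\nabla U(z_1)\rangle<0$. A convex function of $\langle n,x\rangle$ that is flat at $z_2,z_3$ and increasing at $z_1$ gives $\Lambda_p(\phi)<0$. No choice of noise approximates this law.

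## 4. Assumptions and Definitions

Throughout, smooth means $C^\infty$. We use the hypothesis of Cheng et al. on the potential, with smoothness added.

**Assumption A.** $U$ is smooth, $\nabla U$ is $L$-Lipschitz, and $\nabla U(0)=0$. For some $m,R>0$, we have $\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge m|x-y|^2$ whenever $|x-y|\ge R$.

Let $\mathcal C$ be the set of smooth convex functions with bounded gradient and bounded Hessian.

**Definition 1.** A law $p$ with finite mean is *admissible* if $\Lambda_p(\phi)\ge0$ for all $\phi\in\mathcal C$.

**Definition 2.** A *split* of $U$ into $n$ examples is a family of smooth functions with $U=\frac1n\sum_iU_i$. Its gradient covariance is

$$H=\frac1n\sum_i(\nabla U_i-\nabla U)(\nabla U_i-\nabla U)^T.$$

Following Cheng et al., $(\delta,b)$-SGD has step size $\delta$ and minibatches of size $b$ drawn with replacement. Its *constant-noise limit* is (2) with $M^2=\tau H$, where $\tau=\delta/b$.

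We write $A:B=\operatorname{tr}(A^TB)$ and $\operatorname{div}^2S=\sum_{i,j}\partial_i\partial_jS_{ij}$. The operator norm is $\|A\|$, and $W_1$ is the Wasserstein-1 distance. For a map $f$ with Jacobian $Df$, put $Q(f)=Df^TDf$. The stationary equation of (2) is

$$\int M^2:\nabla^2\phi\,dp=2\Lambda_p(\phi)\qquad\text{for all }\phi\in C_c^\infty .\tag{3}$$

## 5. Main Results

We begin with general noise and then turn to minibatch noise.

**Theorem 1.** *Let $p$ be a smooth positive density with finite second moment. The following are equivalent.*

*(a) $p$ is the invariant distribution of (2) for some smooth, uniformly positive definite $M$ with $\int\operatorname{tr}M^2\,dp<\infty$.*

*(b) There is $c>0$ such that $\Lambda_p(\phi)\ge c\int\Delta\phi\,dp$ for all $\phi\in\mathcal C$.*

**Theorem 2.** *Let $p$ and $M$ be as in Theorem 1(a), and let $\tau>0$. There is a split of $U$ into $d+1$ examples whose constant-noise limit does not explode and has $p$ as its unique invariant distribution. It satisfies*

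$$H\succ0,\qquad \tau\operatorname{tr}H\le4\operatorname{tr}M^2 .$$

*If $M$ is bounded, then $H$ is bounded and uniformly positive definite.*

**Remark 1.** Since $\operatorname{rank}H\le n-1$, fewer examples cannot give nondegenerate noise. We do not know whether degenerate noise can give the same laws exactly.

**Theorem 3.** *For a law $p$ with finite mean, the following are equivalent.*

*(a) $p$ is admissible.*

*(b) $p$ is a $W_1$-limit of invariant distributions of (2), with $M$ smooth, positive definite, and constant outside a ball.*

*(c) For every $\varepsilon>0$, every $b$, and every sufficiently small $\delta$, there is a split into two examples for which $(\delta,b)$-SGD has an invariant distribution, and all its invariant distributions lie within $\varepsilon$ of $p$ in $W_1$.*

*(d) $p$ is a $W_1$-limit of invariant distributions of chains (1), with arbitrary step sizes and arbitrary centered noise.*

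*If three examples are allowed in (c), one can also require $\sup|U_i-U|\le\varepsilon$ for each $i$.*

## 6. Application to Stochastic Gradient Descent

### 6.1. The number of examples

Let $z_1,\dots,z_n\in\mathbb R^{n-1}$ be the vertices of a regular simplex, normalized so that $\sum z_i=0$ and $\frac1n\sum z_iz_i^T=I$. Splits correspond bijectively to smooth maps $f:\mathbb R^d\to\mathbb R^{n-1}$ through

$$U_i=U+\tau^{-1/2}\langle z_i,f\rangle,\qquad \tau H=Q(f).\tag{4}$$

Prescribing the noise covariance is therefore the isometric immersion problem. Finitely many examples always suffice (Nash, 1956), but a generic covariance needs $n-1\ge d(d+1)/2$ (Gromov and Rokhlin, 1970). With $d+1$ examples, a nondegenerate $H$ is a flat Riemannian metric. Theorem 2 says that flat covariances already produce every invariant law in Theorem 1.

### 6.2. Erasing all local minima

Every $U$ satisfying Assumption A has a split into $d+1$ examples with an exactly Gaussian invariant law.

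Take $p=\mathcal N(x_0,s^2I)$, where $x_0$ minimizes the Gaussian smoothing of $U$ at scale $s$, so that $\int\nabla U\,dp=0$. The Gaussian covariance identity gives $\Lambda_p(\phi)=s^2\int K:\nabla^2\phi\,dp$, where, for standard Gaussian $Z$,

$$K(x)=\int_0^1\mathbb E\,\nabla^2U\big(x_0+t(x-x_0)+s\sqrt{1-t^2}\,Z\big)\,dt .$$

For a unit vector $e$, the average of $\partial_e^2U$ over a segment of length $R$ in direction $e$ is at least $m$. Hence the Gaussian smoothing of $\nabla^2U$ at scale $\sigma$ is at least $\max(-L,\,m-LR/\sigma)I$. Thus $K\succeq\frac m2I$ for large $s$, and Theorems 1 and 2 apply.

### 6.3. Scope

Our losses are smooth but rapidly varying, and they depend on $\delta/b$. We do not bound their Hessians, so the Lipschitz condition of Cheng et al. on the noise is not claimed in Theorem 2. Restrictions beyond admissibility must come from information of that kind, or from the architecture. They cannot come from $U$ and the number of examples $n\ge2$ alone.

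# Appendix

We use three conventions.

- $Y$ is a random vector with a smooth radial density $\varrho$ supported in the unit ball, and $\varrho_s$ is the density of $sY$.
- A smooth function $\ell>0$ is *sufficiently fine* if it and its first three derivatives are bounded by a suitable positive continuous function. Such an $\ell$ exists for any bound: take a locally finite sum of bumps with small coefficients.
- For smooth convex $\phi$ and $K\ge|\nabla\phi(0)|$, put $\phi^K(x)=\inf_y\{\phi(y)+K|x-y|\}$. This function is convex and $K$-Lipschitz. It agrees with $\phi$ to first order wherever $|\nabla\phi|\le K$.

## A. Proofs for General Noise (Theorem 1)

### A.1. Proof Overview

Lemma 1 reduces invariance to (3). Lemma 2 solves (3) with a matrix-valued measure in place of $pM^2$. Lemma 3 makes that measure smooth while preserving the equation.

### A.2. Three lemmas

**Lemma 1.** *Let $M$ be smooth and positive definite. Let $p$ have finite mean and satisfy $\int\operatorname{tr}M^2\,dp<\infty$. Then $p$ is invariant for (2) if and only if (3) holds. In that case (2) does not explode, $p$ is its only invariant law, and (3) extends to $\mathcal C$.*

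*Proof.* Necessity follows from Itô's formula. For sufficiency we use the superposition principle (Trevisan, 2016, Theorem 2.5): a weakly continuous probability solution of a Fokker–Planck equation, against which the coefficients are integrable, is the marginal flow of a solution of the martingale problem. The coefficients here are locally Lipschitz, so that solution is (2) started from $p$.

The explosion probability is harmonic for the generator and vanishes $p$-almost everywhere. By the strong maximum principle it vanishes everywhere. The process is strong Feller and irreducible, which gives uniqueness. The extension to $\mathcal C$ follows by cutting off $\phi$ and using dominated convergence. ∎

Let $\mathcal V$ be the space of smooth functions whose Hessian has a limit at infinity.

**Lemma 2.** *Let $\Lambda$ be a linear functional on $\mathcal V$ that is nonnegative on convex functions. There is a finite positive semidefinite matrix measure $\Sigma$ with $\Lambda(\phi)=\int\nabla^2\phi:d\Sigma$ for $\phi\in C_c^\infty$. If $\Lambda(\phi)$ depends only on the restriction of $\phi$ to a closed ball, then $\Sigma$ is supported there.*

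*Proof.* Since $\Lambda$ vanishes on affine functions, it defines a positive functional on $\{\nabla^2\phi:\phi\in\mathcal V\}$. This is a subspace of the continuous symmetric matrix fields on the one-point compactification of $\mathbb R^d$. It contains $I$, an interior point of the positive cone. By Krein's extension theorem the functional extends positively to all such fields, so it is represented by a measure. Let $\Sigma$ be the restriction of that measure to $\mathbb R^d$.

For the last claim, test with a radial convex function in $\mathcal V$ that vanishes on the ball and has positive definite Hessian outside it. ∎

**Lemma 3.** *Let $\Sigma$ be a finite positive semidefinite matrix measure such that $g=\operatorname{div}^2\Sigma$ is smooth. Let $\omega>0$ be continuous and integrable. There is a smooth integrable field $S\succeq-\omega I$ with $\operatorname{div}^2S=g$. It has compact support if $\Sigma$ does.*

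*Proof.* Take $\ell$ sufficiently fine, with $\ell,|\nabla\ell|,\|\nabla^2\ell\|\le\frac12$. For $\phi\in C_c^\infty$, put

$$u_x(t)=\mathbb E\,\phi(x+tY),\qquad \bar\phi(x)=u_x(\ell(x)).$$

Set $B=I+Y\nabla\ell^T$, and let $\sigma$ be the signed measure $\nabla^2\ell:\Sigma$. Expanding the identity $\int g\bar\phi=\int\nabla^2\bar\phi:d\Sigma$ gives

$$\int g\phi=\int g(\phi-\bar\phi)+\int\mathbb E\big[B^T\nabla^2\phi(x+\ell Y)B\big]:d\Sigma+\int u_x'(\ell)\,d\sigma .$$

We write each term as $\int\nabla^2\phi:S_i$ with $S_i$ smooth.

For the first term, Taylor's formula gives

$$\phi-\bar\phi=-\ell^2\int_0^1(1-t)\,\mathbb E\big[Y^T\nabla^2\phi(x+t\ell Y)Y\big]\,dt .$$

The maps $x\mapsto x+t\ell(x)Y$ are diffeomorphisms with Jacobian at least $\frac12$. Changing variables gives a smooth $S_1$ with $\|S_1(z)\|\le\sup_{|x-z|\le1}\ell^2|g|\le\omega(z)/2$.

For the second term, substitute $z=x+\ell(x)Y$ in the expectation. The resulting field is positive semidefinite and integrable. It is smooth because $\ell$ is locally bounded below.

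For the third term, let $\psi\ge0$ be the compactly supported function with $\nabla\psi(y)=-y\varrho(y)$. Then

$$u_x'(t)=t\int\Delta\phi(x+ty)\psi(y)\,dy,\qquad u_x''(t)=\mathbb E\big[Y^T\nabla^2\phi(x+tY)Y\big].$$

Write $\sigma=\sigma_+-\sigma_-$. By the first formula, $\sigma_+$ contributes a smooth, integrable, positive semidefinite field. For $\sigma_-$, use

$$-u_x'(\ell)=\int_\ell^1u_x''(t)\,dt-u_x'(1).$$

The integral contributes another such field. The last term contributes $-(\psi*\sigma_-)I$, which is at least $-\frac12\omega I$ when $\nabla^2\ell$ is small enough.

Summing gives $S$. Every piece is supported within distance one of the support of $\Sigma$. ∎

### A.3. Proof of Theorem 1

By Lemma 1, (a) implies (b).

Assume (b). Its inequality extends to convex $\phi\in\mathcal V$: apply it to $\varrho_{1/K}*\phi^K$ and let $K\to\infty$, using dominated convergence on the left and Fatou's lemma on the right. Apply Lemma 2 to $\Lambda_p(\phi)-c\int\Delta\phi\,dp$, and then Lemma 3 with $\omega=cp/2$. This gives a smooth integrable $S\succeq-\frac c2pI$ with

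$$\operatorname{div}^2S=-\operatorname{div}(p\nabla U)-c\Delta p .$$

Then $M^2=2(S/p+cI)\succeq cI$ satisfies (3), and Lemma 1 gives (a). ∎

## B. Proofs for $d+1$ Examples (Theorem 2)

### B.1. Proof Overview

Write $S\sim S'$ if $\operatorname{div}^2(pS)=\operatorname{div}^2(pS')$. By (3) and (4), we need a smooth $f:\mathbb R^d\to\mathbb R^d$ with $Q(f)\sim M^2$. For $d=1$, take $f'=M$. From now on, $d\ge2$.

1. Lemma 4 adds a rank-one field to $Q(f)$, up to equivalence and a small error. It almost preserves a lower bound on $\det Df$.
2. Lemma 5 adds a small, nearly isotropic field with no error.
3. Repeated use of Lemma 4 leaves a deficit that Lemma 5 can fill.

We use Nash's decomposition. There are $\epsilon_0\in(0,1)$ and unit vectors $\theta_j$ such that the matrices $\theta_j\theta_j^T$ form a basis of the symmetric matrices, with coordinates $L_j$ satisfying

$$A=\sum_jL_j(A)\theta_j\theta_j^T,\qquad L_j(A)\ge\epsilon_0\quad\text{whenever }\|A-I\|\le2\epsilon_0 .\tag{5}$$

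Indeed, take any basis of positive semidefinite rank-one matrices and conjugate it so that its sum is $I$.

The same argument works near any positive definite matrix. Using a partition of unity by squares, every smooth positive definite field is therefore a sum of terms $\rho^2\theta\theta^T$. Here each $\theta$ is a constant unit vector, and the functions $\rho$ are smooth and supported in a locally finite family of balls.

### B.2. One corrugation

**Lemma 4.** *Let $f$ be smooth with $\det Df>0$. Let $\theta$ be a unit vector, $B$ an open ball, $\rho\in C_c^\infty(B)$, and $\varepsilon>0$. There are a smooth $\tilde f$, equal to $f$ outside $B$, and a smooth symmetric field $E$ supported in $B$, such that $\|E\|\le\varepsilon$ and*

$$Q(\tilde f)\sim Q(f)+\rho^2\theta\theta^T+E,$$

$$\operatorname{tr}Q(\tilde f)\le\operatorname{tr}Q(f)+\rho^2+\varepsilon,\qquad\det D\tilde f\ge\det Df-\varepsilon .$$

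*Proof.* Put $F=Df$ and fix a unit vector $\zeta\perp\theta$. Write $F\theta=u_1n_1+u_2n_2$, where $n_1=F\zeta/|F\zeta|$, the unit vector $n_2$ is orthogonal to $n_1$, and $u_2>0$. Let $r=(u_1^2+\rho^2)^{1/2}$.

Consider the 1-periodic function of $s$ that equals $r$ on $[0,\frac12(1+u_1/r))$ and $-r$ on the rest of $[0,1)$. It is taken to be zero if $r=0$. Let $t(x,s)$ be its mollification in $s$ at a small scale $\kappa$. Then $t$ is continuous, has mean $u_1$, and satisfies $|t|\le r$. Equality holds outside a set of $s$ of measure at most $4\kappa$. Define

$$z_0=t\,n_1+\sqrt{u_2^2+r^2-t^2}\;n_2-F\theta .$$

This field vanishes where $\rho=0$, and its mean in $s$ is $O(\kappa)$. Since $n_1$ is parallel to $F\zeta$,

$$|F\theta+z_0|^2=|F\theta|^2+\rho^2,\qquad\det(F+z_0\theta^T)=\frac{\sqrt{u_2^2+r^2-t^2}}{u_2}\det F\ge\det F .$$

Subtract the mean and mollify. This gives a smooth mean-zero $z(x,s)$, supported over $B$, with $|z-z_0|=O(\kappa)$. Let $Z$ be its mean-zero primitive in $s$, and set

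$$\tilde f(x)=f(x)+\mu^{-1}Z(x,\mu\,\theta\cdot x).$$

Then $D\tilde f=F+z\theta^T+O_\kappa(1/\mu)$. Let $q$ be the projection of $F^Tz$ onto $\theta^\perp$. We obtain

$$Q(\tilde f)=Q(f)+\rho^2\theta\theta^T+q\theta^T+\theta q^T+O(\kappa)+O_\kappa(1/\mu).$$

The terms involving $q$ have trace zero, and it remains to remove them. For every vector field $X$,

$$\operatorname{div}^2\big[(\partial_\theta X)\theta^T+\theta(\partial_\theta X)^T-2(\operatorname{div}X)\theta\theta^T\big]=0 .$$

Take $X=\mu^{-1}p\,\hat q(x,\mu\,\theta\cdot x)$, where $\hat q$ is the mean-zero primitive of $q$. Then $\partial_\theta X=pq+O_\kappa(1/\mu)$. Also $\operatorname{div}X=O_\kappa(1/\mu)$, because $q\perp\theta$. Hence $q\theta^T+\theta q^T$ is equivalent to a field of size $O_\kappa(1/\mu)$ supported in $B$. Choose $\kappa$ small and then $\mu$ large. ∎

### B.3. An exact step

**Lemma 5.** *There are $\lambda_0,C\ge1$, depending only on $d$, with the following property. Let $f$ be smooth with $F=Df$ invertible. Let $\gamma>0$ and $\lambda\ge\lambda_0$ be smooth functions, and let $T$ be a smooth symmetric field. Suppose that, pointwise,*

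$$\|T-\gamma I\|\le\epsilon_0\gamma,\qquad\|F\|\,\|F^{-1}\|\le\lambda^{1/4},\qquad\sqrt\gamma\,\|F^{-1}\|\le\lambda^{-1}.\tag{6}$$

*Then there is a smooth $w$ with $\|Dw\|\le C\sqrt\gamma$ and $Q(f+w)\sim Q(f)+T$.*

*Proof.* Constants $C$ depend only on $d$. Put $h=p\gamma$, $G=(pF^T)^{-1}$, and $\alpha=1/32$.

**Step 1: an elliptic system.** Write $w=Gv$, so that $v_i=p\,\partial_if\cdot w$. The product rule gives

$$p\big(Q(f+w)-Q(f)\big)=Dv+Dv^T-\Gamma v+pQ(w),$$

where $(\Gamma v)_{ij}=[\partial_j(p\,\partial_if)+\partial_i(p\,\partial_jf)]\cdot Gv$.

We take $v=v^0+\frac12\operatorname{div}\Psi$, where $\operatorname{div}v^0=0$ and $\Psi$ is a symmetric matrix field. Then

$$\operatorname{div}^2(Dv+Dv^T)=2\Delta\operatorname{div}v=\operatorname{div}^2\Delta\Psi .$$

So it suffices to solve

$$\Delta\Psi+pQ(w)-\Gamma v=pT .\tag{7}$$

Let $\mu=1/\ell$ with $\ell$ sufficiently fine, and put $A=pT-\mu^2\Psi$. Equation (7) becomes

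$$(\mu^2-\Delta)\Psi=pQ(w)-\Gamma v-A .\tag{8}$$

We will choose $v^0$ so that the non-oscillating part of $pQ(w)$ cancels $A$.

**Step 2: norms.** For $i\in\{0,2\}$, let $\|u\|_{i,x}$ be the $C^{i,\alpha}$ norm of $y\mapsto u(x+y/\mu(x))$ on the unit ball. In bounds on these norms, the right side is evaluated at $x$.

The data $p,F,T,\gamma,\lambda$ are fixed before $\ell$ is chosen. We may therefore assume that they, and $\mu/\mu(x)$, are as close to constants as we wish in $C^3$ on the rescaled ball of radius two. The tolerance may be any positive continuous function of $x$.

Let $\mathcal K$ be the set of symmetric fields $\Psi$ such that, for all $x$,

$$\|\mu^2\Psi\|_{0,x}\le\epsilon_0h,\qquad\|\mu^2\Psi\|_{2,x}\le\lambda^{2\alpha}h .$$

This set is convex and compact in $C^2_{\rm loc}$. For $\Psi\in\mathcal K$ we have $\|A/h-I\|\le2\epsilon_0$. By (5), the amplitudes $a_j=\sqrt{2L_j(A)}$ are smooth functions of $A$. The chain rule gives

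$$\|a_j\|_{0,x}\le C\sqrt h,\qquad\|a_j\|_{2,x}\le C\lambda^{6\alpha}\sqrt h,\qquad\|a_ja_{j'}\|_{2,x}\le C\lambda^{6\alpha}h .$$

**Step 3: waves.** Fix $\chi\in C_c^\infty(-1,1)$ with $\sum_{k\in\mathbb Z}\chi(\cdot-k)^2=1$, and put $\chi_k=\chi(\log_2(\lambda\mu)-k)$. Choose unit vectors $\zeta_j\perp\theta_j$. Define

$$v^0=\sum_{j,k}(\zeta_j\theta_j^T-\theta_j\zeta_j^T)\,\nabla\!\left[\frac{4^{-k}\chi_ka_j}{\sqrt p\,|G\zeta_j|}\cos(2^k\theta_j\cdot x)\right].$$

The matrices are antisymmetric, so $\operatorname{div}v^0=0$. On each rescaled ball only boundedly many terms are nonzero, and for these $2^k$ is comparable to $\lambda\mu$.

Write $\sqrt p\,Dw=W+Z$, where $W$ collects the terms in which both derivatives fall on a cosine:

$$W=-\sum_{j,k}\chi_ka_j\,\frac{G\zeta_j}{|G\zeta_j|}\,\theta_j^T\cos(2^k\theta_j\cdot x).$$

We have $\|W\|\le C\sqrt h$ and $\|W\|_{0,x}\le C\lambda^\alpha\sqrt h$. The remainder $Z$ has three parts, which we bound in $\|\cdot\|_{0,x}$.

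- Terms in which a derivative falls on the coefficient of a cosine gain a factor $\mu2^{-k}\le C/\lambda$. By (6), $\|G\|/|G\zeta_j|\le\lambda^{1/4}$. These terms are at most $C\lambda^{-3/4+7\alpha}\sqrt h$.
- The term $\frac12\sqrt p\,G\,D\operatorname{div}\Psi$ is at most $C\lambda^{-1+2\alpha}\sqrt h$, because (6) gives $\sqrt p\,\|G\|\le1/(\lambda\sqrt h)$.
- The term $\sqrt p\,(DG)v$ is at most $1/\mu$ times a locally bounded function of the data. The same holds for $\Gamma v$. Both are negligible for sufficiently fine $\ell$, uniformly over $\mathcal K$.

Since $8\alpha=1/4$, it follows that

$$\|pQ(w)-\Gamma v-W^TW\|_{0,x}\le C\lambda^{-1/2}h .\tag{9}$$

Expand the products of cosines in $W^TW$. The frequency $2^k\theta_j\pm2^{k'}\theta_{j'}$ vanishes only for the difference with $(j,k)=(j',k')$. By (5),

$$W^TW=A+\sum_\omega C_\omega\cos(\omega\cdot x).\tag{10}$$

On each rescaled ball this sum has boundedly many terms, all with $|\omega|$ comparable to $\lambda\mu$. The coefficients can be taken symmetric, with $\|C_\omega\|_{0,x}\le Ch$ and $\|C_\omega\|_{2,x}\le C\lambda^{6\alpha}h$.

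**Step 4: a fixed point.** Given $\Psi\in\mathcal K$, put $\Psi_1=\sum_\omega|\omega|^{-2}C_\omega\cos(\omega\cdot x)$. Differentiation gives

$$\|\mu^2\Psi_1\|_{0,x}\le C\lambda^{-2+\alpha}h,\qquad\|\mu^2\Psi_1\|_{2,x}\le C\lambda^\alpha h .$$

It also shows that $(\mu^2-\Delta)\Psi_1$ differs from the oscillating sum in (10) by at most $C\lambda^{-1+7\alpha}h$ in $\|\cdot\|_{0,x}$. By (9), the right side of (8) therefore equals $(\mu^2-\Delta)\Psi_1+E$, where

$$\|E\|_{0,x}\le Cg,\qquad g:=\lambda^{-1/2}h .$$

For sufficiently fine $\ell$ we have $|\Delta(g\ell^2)|\le g/2$, so $(\mu^2-\Delta)(2g\ell^2)\ge g$. The minimal positive Green operator $\mathcal G$ of $\mu^2-\Delta$ thus satisfies $\mathcal Gg\le2g\ell^2$. Set $\Psi_2=\mathcal GE$, entry by entry. Interior Schauder estimates on the rescaled balls give

$$\|\mu^2\Psi_2\|_{2,x}\le C\lambda^{-1/2}h .$$

For large $\lambda_0$, these bounds show that $\Psi_1+\Psi_2\in\mathcal K$.

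The map $\Psi\mapsto\Psi_1+\Psi_2$ is continuous on $\mathcal K$. Indeed, convergence of $\Psi$ in $C^2_{\rm loc}$ gives locally uniform convergence of $\Psi_1$ and $E$. Dominated convergence gives pointwise convergence of $\Psi_2$, and compactness of $\mathcal K$ upgrades the convergence of the sum. By the Schauder–Tychonoff theorem there is a fixed point. It solves (8), hence (7), and

$$\|Dw\|=\|W+Z\|/\sqrt p\le C\sqrt\gamma .$$

**Step 5: smoothness.** Equation (7) has the form $\Delta\Psi+\mathcal N(x,\Psi,D\Psi,D^2\Psi)=0$, with $\mathcal N$ smooth near the values taken by the solution. Second derivatives of $\Psi$ enter $\mathcal N$ only through $Z$. Their coefficients in $Z$ are at most $C\lambda^{-1}/\sqrt h$ from $D\operatorname{div}\Psi$, and $C\lambda^{-7/4}/\sqrt h$ from the amplitudes.

The derivative of $\mathcal N$ in $D^2\Psi$ is therefore at most $C/\lambda_0$ along the solution. For large $\lambda_0$, the linearized system is a small perturbation of the Laplacian at top order. Since $\Psi\in C^{2,\alpha}_{\rm loc}$, Schauder estimates applied to difference quotients give $\Psi\in C^{3,\alpha}_{\rm loc}$, and iteration gives $\Psi\in C^\infty$. Hence $w$ is smooth. ∎

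### B.4. Proof of Theorem 2

Choose $\sigma>0$ with $M^2\succeq2\sigma^2I$. Define the smooth functions

$$s_+=\sqrt{\operatorname{tr}M^2},\qquad s_-=\frac{\sigma^d}{2s_+^{d-1}},\qquad\lambda=\lambda_0\Big(\frac{s_+}{s_-}\Big)^4,\qquad\gamma=\Big(\frac{s_-}{\lambda}\Big)^2 .$$

Since $\gamma\le\sigma^2/4$, the field $M^2-(\sigma^2+\gamma)I$ is positive definite. Decompose it into rank-one terms supported in a locally finite family of balls $B^{(k)}$, $k\ge1$.

Start from $x\mapsto\sigma x$ and apply Lemma 4 to each term in turn, with

$$\varepsilon_k=2^{-k}\inf_{B^{(k)}}\min(\epsilon_0\gamma,\ \sigma^d/2).$$

On each compact set the process stops after finitely many steps. The result is a smooth $f_1$ with

$$Q(f_1)+T\sim M^2,\quad\|T-\gamma I\|\le\epsilon_0\gamma,\quad\operatorname{tr}Q(f_1)\le\operatorname{tr}M^2,\quad\det Df_1\ge\sigma^d/2 .$$

The last two bounds place the singular values of $Df_1$ in $[s_-,s_+]$, so (6) holds. Lemma 5 gives $f=f_1+w$ with $Q(f)\sim M^2$ and $\|Dw\|\le Cs_-/\lambda_0$. With $\lambda_0$ taken large enough at the outset,

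$$Q(f)\succeq\tfrac14s_-^2I,\qquad\operatorname{tr}Q(f)\le4\operatorname{tr}M^2 .$$

Define the split by (4) and apply Lemma 1. If $M$ is bounded, then $s_-$ is bounded below, which gives the last claim. ∎

## C. Proofs for Two Examples (Theorem 3)

### C.1. Proof Overview

Lemma 6 truncates and smooths an admissible law, and restores the inequality by adding a small multiple of a Gibbs measure. Lemma 7 imitates the resulting noise by a single gradient field that changes direction across thin layers. We then pass to the discrete algorithm.

### C.2. Approximating an admissible law

**Lemma 6.** *In Theorem 3, (a) implies (b).*

*Proof.* Let $r$ be large. Constants in this proof do not depend on $r$, and $B_r$ is the ball of radius $r$ about the origin. Put

$$q_0=\varrho_{1/r}*(1_{B_r}p),\qquad\kappa=\frac Lr+L\int_{|x|\ge r}|x|\,dp ,$$

so that $\kappa\to0$. Admissibility gives $\int\nabla U\,dp=0$, and hence $|\int\nabla U\,dq_0|\le\kappa$.

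The map $\nabla U$ is onto, since $U$ grows quadratically. Fix small bumps near preimages of $\pm e_1,\dots,\pm e_d$. Adding a nonnegative combination of them to $q_0$, with total mass $O(\kappa)$, gives a smooth $q\ge0$ with $\int\nabla U\,dq=0$.

Let $\phi$ be smooth and convex. In estimating $\Lambda_q(\phi)$ we may assume $\phi(0)=0$ and $\nabla\phi(0)=0$. Put $K=\sup_{B_{2r}}|\nabla\phi|$. Since $\phi^K=\phi$ on $B_{2r}$,

$$\Lambda_q(\phi)\ge\Lambda_p(\varrho_{1/r}*\phi^K)-C\kappa K\ge-C\kappa K .$$

The function $\phi$ is nonnegative and convex, hence subharmonic. Therefore

$$\int_{B_{8r}}\Delta\phi\ge\frac1{8r}\int_{\partial B_{8r}}\phi\ge cr^{d-2}\sup_{B_{4r}}\phi\ge cr^{d-1}K .$$

Let $\pi_r$ be the probability density proportional to $e^{-U/r^2}$. It is at least $cr^{-d}$ on $B_{8r}$, and its first moment is $O(r)$. Put $t=C'\kappa/r$ and $\omega=\frac12tr^2\pi_r\chi$, where $0\le\chi\le1$ is a smooth cutoff equal to one on $B_{8r}$. For large $C'$, the functional $\Lambda_q(\phi)+\int\omega\Delta\phi$ is nonnegative on convex functions.

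Lemmas 2 and 3 give a smooth compactly supported $S\succeq-\frac14tr^2\pi_rI$ with $\operatorname{div}^2S=-\operatorname{div}(q\nabla U)+\Delta\omega$. Also $r^2\Delta\pi_r=-\operatorname{div}(\pi_r\nabla U)$. Hence the normalization of $q+t\pi_r$ satisfies (3) with

$$M^2=\frac{2\,(S-\omega I+tr^2\pi_rI)}{q+t\pi_r}\succ0 .$$

This field equals $2r^2I$ outside a ball. Finally, $t\pi_r$ has mass and first moment $O(\kappa)$, so these laws converge to $p$ in $W_1$. ∎

### C.3. A single gradient field

**Lemma 7.** *Let $M$ be as in Theorem 3(b), with invariant law $p$. There are smooth functions $f_\epsilon:\mathbb R^d\to\mathbb R$, each with bounded gradient, with the following property. If $\pi_\epsilon$ has finite second moment and satisfies (3) for the covariance $\nabla f_\epsilon\nabla f_\epsilon^T$, then $W_1(\pi_\epsilon,p)\to0$ as $\epsilon\to0$.*

*Proof.* Put $a=M^2$. Constants do not depend on $\epsilon$.

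**Construction.** The convex hull of $\{vv^T:\langle v,e_1\rangle>0\}$ is dense in the positive semidefinite cone, so it contains the interior of that cone. The range of $a$ is compact. It therefore lies in the interior of the convex hull of finitely many matrices $v_jv_j^T$, $1\le j\le N$, with $t_j:=\langle v_j,e_1\rangle>0$. By a partition of unity on the range of $a$,

$$a=\sum_j\beta_jv_jv_j^T,\qquad\sum_j\beta_j=1,$$

with weights $\beta_j(x)$ that are smooth, positive, and constant outside a ball.

Put $\lambda_j=\beta_jt_j^2/a_{11}$, so that $\sum_j\lambda_j=1$. Extend $v_j$ and $\lambda_j$ periodically in $j$. Define $s_k(x)$ by $s_0=0$ and $s_k-s_{k-1}=\lambda_k$. The $k$-th layer is $\{s_{k-1}(x)<x_1/\epsilon<s_k(x)\}$.

Let $c_0=\min_jt_j$. Take a bounded smooth $\vartheta$ with $0\le\vartheta'\le1$ and $\vartheta(u)=u$ for $|u|\le1/\epsilon$. Set

$$g_k(x)=c_0x_1+\sum_i(v_k-c_0e_1)_i\,\vartheta(x_i)+K_\epsilon k,$$

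with $K_\epsilon$ so large that $g_{k+1}>g_k$ everywhere. Then $\partial_1g_k\ge c_0$ and $|\nabla g_k|\le C$. Moreover, $\nabla g_k=v_k$ on $B_{1/\epsilon}$.

Let $\Theta$ be a smooth nondecreasing function that rises from $0$ to $1$ on $[-1,1]$. Define $f=f_\epsilon$ to be $g_k$ in the $k$-th layer, except that near the interface $x_1/\epsilon=s_k(x)$ we use

$$f=g_k+\Theta\Big(\frac{x_1/\epsilon-s_k(x)}{\epsilon}\Big)(g_{k+1}-g_k).$$

There $\nabla f$ is a convex combination of $\nabla g_k$ and $\nabla g_{k+1}$, plus a nonnegative multiple of $e_1-\epsilon\nabla s_k$. Hence, for small $\epsilon$,

$$t:=\partial_1f\ge c_0,\qquad|\nabla f|\le Ct .\tag{11}$$

For fixed $\epsilon$ the gradient is bounded, so (3) extends to test functions with bounded Hessian.

**Moments.** Choose a smooth 1-periodic $\zeta\ge0$ with mean one, supported modulo one in $(0,\inf\lambda_1)$. Let $\Phi$ be periodic with $\Phi''=1-\zeta$. Where $\zeta(x_1/\epsilon)\ne0$ we have $t\le C$. Testing (3) with $\epsilon^2\Phi(x_1/\epsilon)$ gives

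$$\int t^2\,d\pi_\epsilon\le C+C\epsilon\int|x|\,d\pi_\epsilon .$$

Testing with $|x|^2$, and using Assumption A and (11), gives

$$\int|x|^2\,d\pi_\epsilon\le C+C\int t^2\,d\pi_\epsilon .$$

Both integrals are therefore bounded uniformly in $\epsilon$.

**The limit.** Let $\nu_\epsilon$ be the image of $t^2\pi_\epsilon$ under $x\mapsto(x,\,x_1/\epsilon\bmod1)$. Along a subsequence, $\nu_\epsilon\to\nu$ vaguely and $\pi_\epsilon\to\pi$ in $W_1$.

Test (3) with $\epsilon^2\chi(x)\Phi(x_1/\epsilon)$, where $\chi\in C_c^\infty$ and $\Phi$ is now any smooth periodic function. By (11), $\int\chi\Phi''\,d\nu_\epsilon=O(\epsilon)$. Hence $\nu=\bar\nu\otimes ds$ for some measure $\bar\nu$, and $\nu$ gives no mass to the interfaces $s=s_k(x)$.

By (11), the functions $t^{-2}$ and $t^{-2}\nabla f\nabla f^T$ are uniformly bounded. On compact sets away from the interfaces, they eventually equal $t_j^{-2}$ and $t_j^{-2}v_jv_j^T$ in layer $j$. Thus, with vague convergence,

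$$\pi=\sum_j\frac{\lambda_j}{t_j^2}\,\bar\nu=\frac{\bar\nu}{a_{11}},\qquad\nabla f\nabla f^T\,\pi_\epsilon\to\sum_j\frac{\lambda_j}{t_j^2}v_jv_j^T\,\bar\nu=a\,\pi .$$

So $\pi$ satisfies (3) for $M$, and Lemma 1 gives $\pi=p$. ∎

### C.4. Proof of Theorem 3

Lemma 6 gives (a)⇒(b).

Assume (b). By Lemma 7, choose $f$ with bounded gradient such that every solution of (3) with covariance $\nabla f\nabla f^T$ and finite second moment lies within $\varepsilon/2$ of $p$. Take

$$U_{1,2}=U\pm\tau^{-1/2}f .$$

For three examples, take instead

$$U_i=U+\varepsilon\cos\Big(\frac{\sqrt2\,f}{\varepsilon\sqrt\tau}+\frac{2\pi i}3\Big),\qquad i=1,2,3 .$$

In both cases, $(\delta,b)$-SGD has the form (1). Its noise is centered, has covariance $\nabla f\nabla f^T$, and is bounded independently of $\delta$. For small $\delta$, Assumption A gives

$$\mathbb E\big[|w_{k+1}|^2\mid w_k\big]\le(1-m\delta)|w_k|^2+C\delta .$$

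The chain is Feller, so invariant laws exist, and their second moments are bounded uniformly in $\delta$. By Taylor expansion, they satisfy (3) up to $O(\sqrt\delta)$ for each fixed test function. Every $W_1$-limit point as $\delta\to0$ therefore satisfies (3) and lies within $\varepsilon/2$ of $p$. This proves (c) and the claim about three examples.

The implication (c)⇒(d) is immediate. Finally, let $q$ be an invariant law of (1) with finite mean, and let $\phi\in\mathcal C$. Jensen's inequality and convexity give

$$\int\phi\,dq\ge\int\phi\big(x-\delta\nabla U(x)\big)\,dq\ge\int\phi\,dq-\delta\Lambda_q(\phi).$$

Thus $\Lambda_q(\phi)\ge0$. The integrand $\langle\nabla U,\nabla\phi\rangle$ is continuous with at most linear growth, so the inequality passes to $W_1$-limits. This proves (d)⇒(a). ∎
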